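# SEQUENTIAL ESTIMATION WITH ASSIGNED RISK OVER SYMMETRIC CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

A signal in white noise is to be estimated sequentially, with mean integrated squared error at most $\varepsilon$ on a class $\Theta$ and with a small mean stopping time on a subclass $S$. For Sobolev balls of orders $\gamma<\alpha$, the boundary of adaptation is $\alpha=2\gamma$, and it is explained by signal detection. We let $S$ and $\Theta$ be arbitrary compact symmetric convex classes, defining $\alpha$ by the rate of estimation on $S$ and $\gamma$ by the rate of detection in $\Theta$. If $\alpha>3/2$ and $\alpha+1/(2\alpha-1)<2\gamma$, adaptation is always possible. If $\gamma<\alpha\le2\gamma<\alpha+1/(4\alpha)$, there are classes with exactly the Sobolev rates of estimation and testing for which adaptation fails by a power of $\varepsilon$ along a sequence. Thus estimation and testing are not the only obstacles to adaptation. For shift-invariant $\Theta$ and Sobolev subclasses of order $\alpha>1/2$, a condition on detection is necessary and sufficient for sharp estimation.

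*AMS subject classifications.* Primary 62G05, 62L12; secondary 62C20, 62G10, 62G15.

*Key words and phrases.* Sequential estimation, adaptation, signal detection, convex class, confidence ball.

**1. Introduction.** Let $\theta_0,\theta_1,\dots$ be the trigonometric Fourier coefficients of a signal $f\in L_2(0,1)$. We observe

$$Y_j(t)=\theta_jt+W_j(t),\qquad j=0,1,\dots,\quad t\ge0, \tag{1.1}$$

where the $W_j$ are independent standard Wiener processes. For integer $t$, this is equivalent to observing $t$ periods of a periodic signal in white noise. The risk of an estimate is $E_f\|\hat f-f\|^2$. For the Sobolev ball

$$\mathscr F(\alpha,Q)=\Big\{f:\ \theta_0^2+\sum_{j\ge1}[1+(2\pi j)^{2\alpha}](\theta_{2j-1}^2+\theta_{2j}^2)\le Q\Big\},$$

Pinsker (1980) showed that the time needed to attain risk $\varepsilon$ is asymptotically

$$n^*(\alpha,Q,\varepsilon)=c_\alpha Q^{1/(2\alpha)}\varepsilon^{-1-1/(2\alpha)}, \tag{1.2}$$

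with an explicit $c_\alpha$. A stopping rule cannot reduce this time [Efromovich and Pinsker (1989)]. Efromovich (1995) found that, for unknown $\alpha$, it is attainable only when $\alpha$ is confined to an interval $(\gamma,2\gamma]$. He explained the factor 2 by Ingster's (1982) bound for signal detection. That explanation makes no reference to ellipsoids, and this paper asks how far it holds for other classes.

Three times are involved. Stopping times are finite on $\Theta$, and randomization is allowed.

- The *estimation time* $n(S,\varepsilon)$ is the infimum of fixed times at which some estimate has risk at most $\varepsilon$ on $S$.
- The *detection time* $d(\Theta,\varepsilon)$ is the infimum of fixed times at which $f=0$ can be tested against $\{f\in\Theta:\|f\|^2\ge\varepsilon\}$ with both error probabilities at most $1/4$.
- For $S\subset\Theta$, the *adaptive time* $N(S,\Theta,\varepsilon)$ is the infimum of $\sup_{f\in S}E_f\tau$ over sequential estimators whose risk is at most $\varepsilon$ on all of $\Theta$.

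We say that adaptation is possible if $N(S,\Theta,\varepsilon)=O(n(S,\varepsilon))$ as $\varepsilon\to0$. Whenever $0\in S$, Efromovich's argument gives

$$N(S,\Theta,\varepsilon)\ge d(\Theta,25\varepsilon)/8. \tag{1.3}$$

For $S=\mathscr F(\alpha,Q)$ and $\Theta=\mathscr F(\gamma,Q)$ we have

$$n(S,\varepsilon)\asymp\varepsilon^{-1-1/(2\alpha)},\qquad d(\Theta,\varepsilon)\asymp\varepsilon^{-1-1/(4\gamma)}. \tag{1.4}$$

For general classes we take (1.4) as the definition of $\alpha$ and $\gamma$. Then $\alpha\le2\gamma$ is always necessary for adaptation. The question is whether it is sufficient.

The same question underlies the later theory of honest confidence balls. Robins and van der Vaart (2006) gave two lower bounds for general models, one from estimation on the submodel and one from testing a simple hypothesis. Constructions for ellipsoids, Besov bodies and families of subspaces are given there and in Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006) and Bull and Nickl (2013). Jia and Polyanskiy (2025) compare testing with estimation on orthosymmetric convex sets. Kania, Manole, Wasserman and Balakrishnan (2025) study tests whose null hypothesis is a ball. To our knowledge, this literature neither proves nor refutes the sufficiency of the two bounds for general convex classes.

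Call a compact convex subset of $L_2(0,1)$ that is symmetric about zero a *body*. For bodies satisfying (1.4), our answer has two parts. Adaptation is possible for every such pair if

$$\alpha>\tfrac32\quad\text{and}\quad\alpha+\frac1{2\alpha-1}<2\gamma. \tag{1.5}$$

It is impossible for some such pair if

$$\gamma<\alpha\le2\gamma<\alpha+\frac1{4\alpha}. \tag{1.6}$$

For example, when $\gamma=2$, adaptation always holds for $2<\alpha\le3.85$ and can fail for $3.94\le\alpha\le4$. For large $\gamma$, the part of Efromovich's interval that can be lost has length of exact order $1/\gamma$. For $\gamma\le1/2$, every point of the interval can be lost. We also show that nothing is lost when $\Theta$ is shift-invariant and $S$ is a Sobolev ball of order $\alpha>1/2$.

Let us explain the underlying ideas. At the relevant noise level, a smooth body $S$ is indistinguishable from a subset of a finite-dimensional subspace. The loss within that subspace can be estimated by a chi-square statistic. It remains to verify that the signal is small outside the subspace. A test of $f=0$ does not do this, because it may draw all its power from coordinates inside the subspace, where members of $S$ are nonzero too. So we must bound the detection time of a *projection* of $\Theta$.

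Our main tool, Theorem 2.4, gives such a bound for every body and every projection of finite codimension. We average independent signals whose projections are undetectable. The averages have so much entropy that two of them nearly agree in the subspace while being far apart outside it. Their difference is undetectable in all coordinates.

In the counterexample, each large signal of $\Theta$ carries a small component of lower dimension which reveals that the signal is nonzero. The subclass $S$ consists of small signals that imitate these components. Every simple hypothesis is then easy to test, while $S$ as a whole is not.

Section 2 states the results and constructs the estimator. Section 3 contains the proofs. We do not determine the exact boundary between (1.5) and (1.6). For $\alpha\le3/2$, our positive results need an additional assumption on $S$.

**2. Filtering with assigned risk over convex classes.** Let $w_j(S)$ be the Kolmogorov width, that is, the infimum of $\sup_{f\in S}\operatorname{dist}(f,E)$ over subspaces $E$ of dimension at most $j$.

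THEOREM 2.1. *Let $S\subset\Theta$ be bodies with $n(S,\varepsilon)\asymp\varepsilon^{-1-1/(2\alpha)}$ and $d(\Theta,\varepsilon)=O(\varepsilon^{-1-1/(4\gamma)})$. Assume that either*

(a) *condition* (1.5) *holds, or*

(b) $w_j(S)=O(j^{-\alpha})$, $\alpha>1/2$ *and* $\alpha+1/(4\alpha)<2\gamma$.

*Then $N(S,\Theta,\varepsilon)=O(n(S,\varepsilon))$. If in addition $\varepsilon^{1+1/(2\alpha)}n(S,\varepsilon)$ converges, then*

$$N(S,\Theta,\varepsilon)\le(1+o(1))\,n(S,\varepsilon).$$

THEOREM 2.2. *Under* (1.6) *there are bodies $S\subset\Theta$ satisfying* (1.4) *and $n(\Theta,\varepsilon)\asymp\varepsilon^{-1-1/(2\gamma)}$, and a number $\zeta>0$, such that*

$$N(S,\Theta,\varepsilon)\ge\varepsilon^{-\zeta}\,[\,n(S,\varepsilon)+d(\Theta,\varepsilon)\,]$$

*along a sequence $\varepsilon\to0$.*

Rescaling the observations shows that

$$d(a\Theta,\varepsilon)=a^{-2}d(\Theta,\varepsilon/a^2),\qquad a>0. \tag{2.1}$$

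Since $\Theta-f_0\subset2\Theta$ for $f_0\in\Theta$, every simple hypothesis in Theorem 2.2 can be tested in time $O(\varepsilon^{-1-1/(4\gamma)})$. The example also shows that the bounds of Robins and van der Vaart (2006) need not be attainable for convex classes; see the remark after its proof.

Call $\Theta$ *shift-invariant* if it contains all periodic shifts of its members.

THEOREM 2.3. *Let $\Theta$ be a shift-invariant body and $0<\eta<1$. There is a sequential estimator, depending only on $\Theta$, $\varepsilon$ and $\eta$, whose risk is at most $\varepsilon$ on $\Theta$ and which satisfies, for every $\alpha>1/2$, every $Q>0$ and all sufficiently small $\varepsilon$,*

$$\sup_{f\in\mathscr F(\alpha,Q)}E_f\tau\le(1+\eta)\,n^*(\alpha,Q,\varepsilon)+C\,d(\Theta,c\varepsilon). \tag{2.2}$$

*Here $c=c(\eta)>0$ and $C=C(\eta,\alpha,Q)$. If $\alpha>1/2$ and $\mathscr F(\alpha,Q_0)\subset\Theta$, then*

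$$N(\mathscr F(\alpha,Q),\Theta,\varepsilon)=(1+o(1))\,n^*(\alpha,Q,\varepsilon)\quad\text{for all }0<Q\le Q_0$$

*if and only if $d(\Theta,\varepsilon)=o(\varepsilon^{-1-1/(2\alpha)})$.*

For $\Theta=\mathscr F(\gamma,Q_0)$ the last condition is $\alpha<2\gamma$. The endpoint differs from Efromovich's because our guarantee includes the order $\gamma$ itself.

The next inequality is the key to Theorem 2.1. For an orthogonal projection $\Pi$, write $\Pi^\perp=I-\Pi$.

THEOREM 2.4. *There is an absolute constant $C_0$ with the following property. Let $\Theta$ be a body in the ball of radius $R$ about zero, let $\Pi$ have rank $p$, and let $\lambda$ be a positive integer. If*

$$t\ge C_0\ln(2+\lambda R^2t)\left[\frac{\lambda}{\varepsilon}+\frac{p}{\lambda\varepsilon}+\frac1\lambda\,d\Big(\Theta,\frac{\varepsilon}{8\lambda}\Big)\right], \tag{2.3}$$

*then $d(\Pi^\perp\Theta,\varepsilon)\le C_0t$.*

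We now construct the estimator. It uses two auxiliary facts.

LEMMA 2.1. *Let $K$ be a body. Suppose that a test of duration $t$ has errors at most $1/4$ for $0$ against $\{h\in K:\varepsilon\le\|h\|^2\le4\varepsilon\}$. Then there is a test of duration $Ct$, with $C$ absolute, which accepts with probability*

(i) *at least $3/4$ whenever $t\|h\|^2\le1/100$;*

(ii) *at most $\min(1/4,\varepsilon/\|h\|^2)$ whenever $h\in K$ and $\|h\|^2\ge\varepsilon$.*

By an observation of length $t$ we mean the sufficient statistic $f+t^{-1/2}\xi$, where $\xi$ is a standard Gaussian sequence. From an observation of length $(1+\eta)t$ we can make any number of *copies* of length $t$ by adding independent Gaussian noises.

LEMMA 2.2. *Let $0<\eta\le1$ and $0<q,\delta\le1/2$. Make $\lceil(q\delta)^{-C(\eta)}\rceil$ copies. For every $f$ and every set $A$ that contains an observation of length $t$ with $P_f$-probability at least $q$, some copy falls in $A$ with probability at least $1-\delta$.*

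This is a consequence of Borell's (1982) reverse hypercontractivity. Nagda and Wein (2026) use correlated copies in a similar way to strengthen tests.

Fix $0<\eta\le1$, $\varepsilon>0$ and $\Delta>0$. For $r=0,1,\dots$, let $\Pi_r\ne0$ be an orthogonal projection. Let $H_r$ be an operator which is diagonal in some orthonormal basis, with entries in $[0,1]$. Assume that

$$\operatorname{rank}\Pi_r\le4^r(\Delta\varepsilon)^2,\qquad\|\Pi_r^\perp f\|\le\|H_rf\|\ \text{ for all }f,\qquad d(H_r\Theta,\eta\varepsilon)<\Delta. \tag{2.4}$$

An observation of $H_rf$ is obtained by applying $H_r$ to the data and adding independent noise to restore the covariance. Let $\{\hat f_t,\ t>0\}$ be any family of estimates, each a function of an observation of length $t$. Define its oracle time by

$$n_f(\varepsilon)=\inf\{t:\ E_f\|\hat f_v-f\|^2\le\varepsilon\text{ for all }v\ge t\}.$$

*First stage.* In round $r=0,1,\dots$, apply the test of Lemma 2.1 for $(H_r\Theta,\eta\varepsilon,\Delta)$ to $10r+1$ fresh observations of $H_rf$. Let $\hat r$ be the first round in which a majority accept. Put $\Pi=\Pi_{\hat r}$ and $D=\operatorname{rank}\Pi$.

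*Second stage.* Put $t_k=B(1+\eta)^k\sqrt D/\varepsilon$, where $B=B(\eta)$ is large. In round $k=0,1,\dots$, extend a training sample, disjoint from the first stage, to length $(1+\eta)t_k$. Make the copies of Lemma 2.2 with $q=\eta/2$ and $\delta=4^{-k-1}$. Compute a candidate $g=\Pi\hat f_{t_k}$ from each copy. Take a fresh observation $y$ of length $m_k=\eta^2t_k$. Stop and report $g$ if some candidate satisfies

$$\|\Pi y-g\|^2-D/m_k\le(1+2\eta)\varepsilon. \tag{2.5}$$

Stopping on an estimate of the risk is Efromovich's (1995) device, and the statistic in (2.5) is that of Robins and van der Vaart (2006).

*Truncation.* If nothing has been reported by time $n(\Theta,\eta\varepsilon)+1$, which is finite by compactness, stop. Using all the data, report an estimate whose risk on $\Theta$ is at most $\eta\varepsilon$.

PROPOSITION 2.1. *Let $\Theta$ be a body and assume* (2.4). *The estimator has risk at most $(1+8\eta)\varepsilon$ on $\Theta$. If $\Delta\|H_lf\|^2\le1/100$ for all $l\ge r$, then*

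$$E_f\tau\le(1+\eta)^3n_f(\varepsilon)+C(\eta)\,2^r\Delta. \tag{2.6}$$

**3. Proofs.** The letters $c$ and $C$ denote positive constants which may change from line to line. We use the fact that observations of length $t$ of two signals $f$ and $g$ are at total variation distance at most $\sqrt t\,\|f-g\|/2$.

PROOF OF (1.3). Take an estimator with risk at most $\varepsilon$ on $\Theta$, and any $t>8E_0\tau$. Accept $f=0$ if $\tau\le t$ and $\|\hat f\|^2\le8\varepsilon$. By Markov's inequality the type I error is at most $1/4$. If $\|f\|^2\ge25\varepsilon$, acceptance implies $\|\hat f-f\|^2>4\varepsilon$, which has probability at most $1/4$. □

PROOF OF LEMMA 2.1. For $i\ge0$, an observation of $h$ of length $4^{-i}t$ rescales to an observation of $2^{-i}h$ of length $t$. Let $\phi_i$ be the majority vote of the given test on $J(i+1)$ independent observations of this kind. Accept if all the $\phi_i$ accept. The total duration is at most $2Jt$.

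In case (i), each vote rejects with probability at most $0.3$. By Hoeffding's inequality, for a large absolute $J$, the test $\phi_i$ rejects with probability at most $8^{-i-1}$. These numbers sum to $1/7$.

In case (ii), choose $i$ with $4^i\varepsilon\le\|h\|^2<4^{i+1}\varepsilon$. Then $2^{-i}h$ is an alternative of the given test. So $\phi_i$ accepts with probability at most $8^{-i-1}$, which gives (ii). □

PROOF OF LEMMA 2.2. The standardized noises $\xi$ and $\xi'$ of the observation and of a copy have correlation $\rho=(1+\eta)^{-1/2}$. Borell's inequality, in the two-set form of Mossel et al. (2006), states that in any dimension

$$P(\xi\in A_1,\ \xi'\in A_2)\ge[P(\xi\in A_1)P(\xi'\in A_2)]^{1/(1-\rho)}.$$

Let $A_1$ be the set of $\xi$ for which a copy falls in $A$ with conditional probability at most $w$. Then $wP(A_1)\ge[qP(A_1)]^{1/(1-\rho)}$, so $P(A_1)\le w^{(1-\rho)/\rho}q^{-1/\rho}$. This is at most $\delta/2$ when $w$ is a sufficiently high power of $q\delta$. Outside $A_1$, the probability that $w^{-1}\ln(2/\delta)$ or more copies all miss $A$ is at most $\delta/2$. □

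PROOF OF PROPOSITION 2.1. Truncation shortens the procedure and adds at most $\eta\varepsilon$ to its risk. So consider the procedure without it.

If independent events have probability $q\le1/4$, a majority of $10r+1$ of them occur with probability at most $q[4q(1-q)]^{5r}\le4^{-r}q$. For $f\in\Theta$, part (ii) of Lemma 2.1 therefore gives

$$E_f\{\|\Pi^\perp f\|^2;\ \hat r<\infty\}\le\eta\varepsilon+\sum_{r\ge0}4^{-r}\eta\varepsilon\le3\eta\varepsilon. \tag{3.1}$$

The first term accounts for the rounds with $\|H_rf\|^2<\eta\varepsilon$.

For $f$ and $r$ as in (2.6), part (i) gives $P_f(\hat r>l)\le4^{-l-1}$ for $l\ge r$. Hence $E_f2^{\hat r}\le2^r+1$. Both the duration of the first stage and $\sqrt D/\varepsilon$ are at most $C2^{\hat r}\Delta$.

Now condition on the first stage. A chi-square variable $X$ with $D$ degrees of freedom and noncentrality $b$ satisfies [Birgé (2001), Lemma 8.1]

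$$P\{X\le D+b-2\sqrt{(D+2b)x}\}\le e^{-x},\qquad P\{X\ge D+b+2\sqrt{(D+2b)x}+2x\}\le e^{-x}.$$

For a candidate $g$ put $\mu=\|\Pi f-g\|^2/\varepsilon$. Also put $z_k=m_k\varepsilon/\sqrt D=B\eta^2(1+\eta)^k$, which is at least 1 for large $B$. The noncentrality in (2.5) is $b=\mu z_k\sqrt D$.

If $\mu>1+3\eta$, then $\mu-1-2\eta\ge\eta\mu/4$ and $D+2b\le3\mu z_kD$. So (2.5) holds with probability at most $\exp(-\eta^2\mu z_k/192)$. If $\mu\le1+\eta$, then $D+2b\le5z_kD$. So (2.5) fails with probability at most $\exp(-\eta^2z_k/100)$.

Round $k$ has $I_k\le e^{C(\eta)(k+1)}$ candidates. Choose $B$ so large that

$$\sum_kI_k\sup_{\mu\ge1}\mu e^{-\eta^2\mu z_k/192}\le\eta,\qquad e^{-\eta^2z_k/100}\le4^{-k-1}\ \text{ for all }k.$$

The reported candidate then contributes at most $(1+4\eta)\varepsilon$ to the risk in the range of $\Pi$. Adding (3.1) and the truncation term proves the risk bound.

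If $t_k>n_f(\varepsilon)$, Markov's inequality shows that a single candidate has $\mu\le1+\eta$ with probability at least $\eta/2$. By Lemma 2.2, round $k$ then fails to stop with probability at most $4^{-k}$. Rounds $0,\dots,k$ take time at most $(1+\eta)^2t_k$. So the mean duration of the second stage is at most

$$(1+\eta)^2\Big[(1+\eta)n_f(\varepsilon)+t_0+\sum_k4^{-k}t_{k+1}\Big]\le(1+\eta)^3n_f(\varepsilon)+20t_0.$$

Averaging over $\hat r$ gives (2.6). □

PROOF OF THEOREM 2.4. We may assume $\varepsilon\le R^2$. Put $\Lambda=\ln(2+\lambda R^2t)$.

*Step 1: random signals.* Let $U$ be a random signal with finitely many values, independent of the noise, and let $Y_U(t)=tU+W(t)$. Put

$$g_t(U)=E\|E\{U\mid Y_U(t)\}\|^2.$$

This is nondecreasing in $t$ and at most $E\|U\|^2$. Let $\kappa_t(U)$ be the Kullback–Leibler divergence of the law of $Y_U(t)$ from that of $W(t)$. For any joint law of $U$ and $U'$,

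$$\kappa_t(U)\le t\,g_t(U),\qquad\kappa_t\Big(\frac{U+U'}2\Big)\le\frac{\kappa_t(U)+\kappa_t(U')}2. \tag{3.2}$$

Indeed, the log likelihood ratio $\psi$ of a mixture is convex, its gradient is the posterior mean, and $Ee^{\psi(W(t))}=1$. For the mixture generated by $U$, convexity gives

$$\kappa_t(U)=E\psi(Y_U(t))\le E\psi(W(t))+tE\langle U,\nabla\psi(Y_U(t))\rangle\le t\,g_t(U).$$

For the mixture generated by $(U+U')/2$, convexity bounds the divergence by the average of $E\psi(Y_U(t))$ and $E\psi(Y_{U'}(t))$. By the variational formula for divergence, these are at most $\kappa_t(U)$ and $\kappa_t(U')$.

Next let $U_1,\dots,U_\lambda$ be independent copies of a centered $U$, and put $\bar U=\lambda^{-1/2}\sum U_i$. Then

$$g_t(\bar U)\le g_t(U),\qquad g_{\lambda t}(\bar U)\le\lambda\,g_t(U). \tag{3.3}$$

The first bound is a form of Stam's (1959) inequality. To prove it, observe the $U_i$ separately for time $t$. The normalized sum of these observations is an observation of $\bar U$. Given all of them, the posterior mean of $\bar U$ has second moment $g_t(U)$.

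For the second bound, note that observing $\bar U$ for time $\lambda t$ is equivalent to observing $Y=t\sum U_i+W(t)$. Let $m=E\{\sum U_i\mid Y\}$. The conditional mean of $U_i$ given $Y$ and the other summands has second moment $g_t(U)$. Hence

$$E\|m\|^2=\sum_iE\langle m,U_i\rangle\le\lambda\,[E\|m\|^2\,g_t(U)]^{1/2},$$

and $g_{\lambda t}(\bar U)=E\|m\|^2/\lambda\le\lambda g_t(U)$.

*Step 2: a test.* Let $A$ be a finite net of mesh $t^{-1/2}/100$ in the shell $\{h\in\Pi^\perp\Theta:\varepsilon\le\|h\|^2\le4\varepsilon\}$. If the shell is empty there is nothing to prove. Suppose that, for a large absolute constant $C_1$,

$$g_t(U)>C_1\Lambda/t\quad\text{for every }U\text{ with values in }A. \tag{3.4}$$

For a bounded estimate $\hat h$ of length $t$, define the gain $G=2\langle\hat h,h\rangle-\|\hat h\|^2$. Its maximal Bayes mean is $g_t(U)$. The mean gain is concave in $\hat h$ and linear in the prior, which ranges over a finite simplex. By the minimax theorem, some $\hat h$ has $E_hG\ge C_1\Lambda/t$ for all $h\in A$.

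Since $G\le\|h\|^2\le4\varepsilon$, the event $G\ge C_1\Lambda/(2t)$ has probability at least $1/(8\varepsilon t)$. On this event the unit vector $v=\hat h/\|\hat h\|$ satisfies $\langle v,h\rangle\ge\sqrt G$.

Apply Lemma 2.2 with $\eta=1$. From an observation of length $2t$ we obtain at most $e^{C\Lambda}$ unit vectors, with $C$ absolute. With probability at least $0.9$, one of them satisfies $\sqrt t\,\langle v,h\rangle\ge(C_1\Lambda/2)^{1/2}$. Take a fresh observation $y$ of length $t$, and reject if

$$\max_v\sqrt t\,\langle v,y\rangle>(C_1\Lambda/8)^{1/2}.$$

The type I error is at most $e^{C\Lambda-C_1\Lambda/16}$, and the type II error on $A$ is at most $0.1+e^{-C_1\Lambda/16}$. Both are below $0.2$ for large $C_1$. The errors on the whole shell are then at most $1/4$, and Lemma 2.1 gives $d(\Pi^\perp\Theta,\varepsilon)\le Ct$. It remains to prove (3.4).

*Step 3: averaging.* Suppose that $g:=g_t(U)\le C_1\Lambda/t$ for some $U$ with finitely many values in the shell. Multiplying $U$ by an independent random sign does not increase $g_t(U)$. So we may write $U=\Pi^\perp F$, where $F$ is symmetric and takes finitely many values in $\Theta$. Let $F_1,\dots,F_\lambda$ be independent copies of $F$, and put

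$$X=\lambda^{-1/2}\sum F_i\in\sqrt\lambda\,\Theta,\qquad\bar U=\Pi^\perp X.$$

Then $\sigma^2:=E\|\bar U\|^2\ge\varepsilon$. Expanding the fourth power gives $E\|\bar U\|^4\le3(4\varepsilon)^2$.

Partition the ball of radius $\sqrt\lambda R$ in the range of $\Pi$ into at most $(1+4R\sqrt{\lambda t})^p$ cells of diameter at most $t^{-1/2}$. Let $Z$ be the cell containing $\Pi X$. Its entropy is at most $3p\Lambda$. Put $M=E\{\bar U\mid Z\}$.

We claim that $M$ is small. Consider the mutual information $\mathcal I$ between $\bar U$ and $Y_{\bar U}(\lambda t)$. By (3.2) and (3.3),

$$\mathcal I=\tfrac12\lambda t\sigma^2-\kappa_{\lambda t}(\bar U)\ge\tfrac12\lambda t\sigma^2-\lambda^2t\,g.$$

On the other hand, conditioning on $Z$ gives

$$\mathcal I\le3p\Lambda+\tfrac12\lambda t\,E\|\bar U-M\|^2=3p\Lambda+\tfrac12\lambda t\,(\sigma^2-E\|M\|^2).$$

Therefore, by (2.3) with $C_0$ large,

$$E\|M\|^2\le2\lambda g+6p\Lambda/(\lambda t)\le\varepsilon/2. \tag{3.5}$$

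*Step 4: an undetectable difference.* Let $X'$ be a conditionally independent copy of $X$ given $Z$. By (3.5),

$$E\|\Pi^\perp(X-X')\|^2=2(\sigma^2-E\|M\|^2)\ge\varepsilon.$$

The corresponding fourth moment is at most $768\varepsilon^2$. The signal $V=(X-X')/4$ belongs to $(\sqrt\lambda/2)\Theta$, and the Paley–Zygmund inequality gives

$$P(\|V\|^2\ge\varepsilon/32)\ge c_0:=1/3072. \tag{3.6}$$

Now $V$ is the average of $\Pi^\perp(X-X')/2$ and $\Pi(X-X')/2$. The first of these is itself the average of two signals distributed as $\bar U$. The second has norm at most $t^{-1/2}$. Thus (3.2) and (3.3) give

$$\kappa_T(V)\le T(g+1/t),\qquad T\le t.$$

Take $T=ct/\Lambda$ with a small absolute $c$. By Pinsker's inequality, the laws of $Y_V(T)$ and $W(T)$ are at total variation distance less than $c_0/2$.

By (2.1),

$$d\big((\sqrt\lambda/2)\Theta,\varepsilon/32\big)=(4/\lambda)\,d\big(\Theta,\varepsilon/(8\lambda)\big).$$

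If $C_0$ is large, (2.3) makes $T$ a large multiple of this time. Majority voting then gives a test of duration $T$ with both errors at most $c_0/4$. By (3.6), its rejection probabilities under $V$ and under $0$ differ by at least $c_0/2$. This contradiction proves (3.4). □

PROOF OF THEOREM 2.1. Put $s=1/(2\alpha)$ and $u=1/(4\gamma)$. We first show that the assumption on $n(S,\varepsilon)$ implies

$$w_j(S)=O(j^{1/2-\alpha}). \tag{3.7}$$

Both steps are standard; compare Yang and Barron (1999) and Li and Siegel (2024).

Suppose that a ball of radius $2r$ contains $M$ points of $S$ at mutual distances at least $r$. An estimate with risk $r^2/8$ identifies them with error at most $1/2$. Fano's inequality gives $\ln M\le C(1+r^{-1/\alpha})$. Iterating over dyadic radii, we can cover $S$ by $e^{Cj}$ balls of radius $j^{-\alpha}$.

Choose $f_1,\dots,f_j\in S$, each at distance at least $w_j=w_j(S)$ from the span of its predecessors. Their symmetric convex hull lies in $S$ and has $j$-dimensional volume at least $(2w_j)^j/j!$. Comparison with the covering yields $(2w_j/j)^j\le(Cj^{-\alpha-1/2})^j$, which is (3.7).

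So $w_j(S)=O(j^{-\beta})$, with $\beta=\alpha-1/2$ in case (a) and $\beta=\alpha$ in case (b). Put $\nu=(1+s)/(2\beta)>s$. In both cases the two inequalities assumed for $\alpha$ and $\gamma$ are equivalent to

$$\nu<2s,\qquad u(1+\nu-s)<s.$$

Choose $\ell$ slightly larger than $\nu-s$, and then $s'$, so that

$$\max\{\ell,\ \nu-\ell,\ u(1+\ell),\ \nu/2\}<s'<s.$$

There is a projection $\Pi$ of rank $\lceil\varepsilon^{-\nu}\rceil$ with $\|\Pi^\perp f\|^2\le C\varepsilon^{1+s}$ on $S$. Fix $\eta$ and put $\Delta=\varepsilon^{-1-s'}$. Apply Theorem 2.4 at level $\eta\varepsilon$, with $\lambda=\lceil\varepsilon^{-\ell}\rceil$ and $t=\Delta/(2C_0)$. For small $\varepsilon$ it gives $d(\Pi^\perp\Theta,\eta\varepsilon)<\Delta$.

Thus (2.4) holds with $\Pi_r=\Pi$ and $H_r=\Pi^\perp$ for all $r$. Moreover, $\Delta\|\Pi^\perp f\|^2\to0$ uniformly on $S$. For $t\ge n(S,\varepsilon)+1$, let $\hat f_t$ have risk at most $\varepsilon$ on $S$. Proposition 2.1 with $r=0$ gives

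$$N(S,\Theta,(1+8\eta)\varepsilon)\le(1+\eta)^3n(S,\varepsilon)+O(\varepsilon^{-1-s'}).$$

Rescaling $\varepsilon$ proves the first assertion. Letting $\eta\to0$ after $\varepsilon\to0$ proves the second. □

PROOF OF THEOREM 2.2. Keep the notation $s=1/(2\alpha)$ and $u=1/(4\gamma)$.

*Step 1: exponents.* We choose $h>s$ and $\ell,b\in(0,h)$ such that

$$\frac h2+b<u,\qquad\frac{h+\ell}2+b<u(1+\ell),\qquad h<u(1+\ell), \tag{3.8}$$

$$h-b<s(1+b),\qquad h+\ell<s(1+2b+\ell). \tag{3.9}$$

Condition (1.6) says that $\ell_0=s/u-1$ satisfies $0\le\ell_0<\min(1,s^2)$. At $h=s$ and $\ell=\ell_0$, the last relation in (3.8) is an equality. The other four hold if

$$\max\Big\{0,\frac{\ell_0(1-s)}{2s}\Big\}<b<\min\Big\{\frac{s(1-\ell_0)}{2(1+\ell_0)},\frac{s-\ell_0}2\Big\}.$$

For $s\ge1$, the left side is zero and the right side is positive. For $s<1$, the value $b=s(1-s)/2$ qualifies because $\ell_0<s^2$. Now increase $\ell$ slightly, and then increase $h$ by a sufficiently small amount.

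*Step 2: one block.* Let $x$ be large. Put $L=x^h$, and let $m$ be the least integer with $2^m\ge x^\ell$. Take orthogonal spaces $E_0,\dots,E_m$ and $E$ with

$$\dim E_i=2^i\lceil C_2L\rceil,\qquad\dim E=\lceil L^2\rceil,$$

where $C_2$ is a large absolute constant. Constants below do not depend on $x$.

Let $\mu_0$ be the centered Gaussian law whose components in the $E_i$ are independent and isotropic, each with mean squared norm $x^{-1-b}/(m+1)$, and whose component in $E$ is zero. Obtain $\mu_1$ by adding an independent isotropic Gaussian component in $E$ with mean squared norm $x^{-1}$.

Draw independently $\lceil\exp(x^{-b}L)\rceil$ *small atoms* from $\mu_0$ and $\lceil e^L\rceil$ *large atoms* from $\mu_1$. Let $S_x$ be the symmetric convex hull of the small atoms. Let $K_x$ be that of all the atoms.

We use the restricted isometry theorem [Baraniuk et al. (2008)]. If $G$ is a $D\times M$ matrix with independent $N(0,1/D)$ entries and $D\ge Ck\ln M$, then, with probability at least $1-2e^{-cD}$,

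$$\|a\|/2\le\|Ga\|\le2\|a\|$$

for all $a$ with at most $k$ nonzero entries. If $\|a\|_1\le1$, order its entries by size and split them into groups of $k$. The Euclidean norms of all groups after the first sum to at most $k^{-1/2}$. Consequently,

$$\tfrac12\|a\|-\tfrac52k^{-1/2}\le\|Ga\|\le2\|a\|+2k^{-1/2}. \tag{3.10}$$

With probability tending to one, these bounds hold for the normalized matrices of components in every $E_i$, with $k=2^i$, and in $E$, with $k=2^m$. In particular, small atoms have squared norm at most $4x^{-1-b}$, and all atoms have squared norm at most $8/x$. The component in $E$ of a large atom has squared norm at least $1/(4x)$.

*Step 3: the two kinds of atoms cannot be distinguished.* Put $t=\delta xL$ with $\delta=10^{-3}$. We use the soft covering argument of Wyner (1975) and Han and Verdú (1993).

Let $f_1,\dots,f_M$ be drawn from a law $\mu$. Let $p_f$ be the density of the observation in the block, and put $\bar p=\int p_f\,d\mu$. Split the ratio $p_f/\bar p$ according to whether it exceeds $\sqrt M$. Bounding the variance of the lower part gives

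$$E\Big\|M^{-1}\sum p_{f_j}-\bar p\Big\|_1\le M^{-1/4}+2P\{\ln(p_f/\bar p)>\tfrac12\ln M\}.$$

The last probability refers to the joint law of the signal and the observation. The logarithm has mean at most $tE\|f\|^2/2$, and its negative part has mean at most 1. By Markov's inequality, the right side is at most $4\delta+o(1)$ for each kind of atom.

The Gaussian mixtures generated by $\mu_0$ and $\mu_1$ differ only in $E$. Their divergence is at most $(t/x)^2/(4\dim E)\le\delta^2/4$. Hence we can fix the atoms so that the conclusions of Step 2 hold and the uniform mixtures $P_0$ and $P_1$ over small and large atoms satisfy

$$\|P_0-P_1\|_{\rm TV}\le0.1\quad\text{up to time }t. \tag{3.11}$$

Take a sequential estimator with risk at most $1/(160x)$ at all atoms. Let $A$ be the event that the component of the estimate in $E$ has squared norm less than $1/(16x)$. Markov's inequality gives $P_0(A)\ge0.9$ and $P_1(A)\le0.1$. By (3.11), $P_0(A,\tau\le t)\le0.2$, so $P_0(\tau\le t)\le0.3$. Therefore

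$$N\big(S_x,K_x,1/(160x)\big)\ge0.7\,\delta\,x^{1+h}. \tag{3.12}$$

*Step 4: detection in a block.* We show that $d(K_x,\varepsilon)\le C\varepsilon^{-1-u}$. Only $\varepsilon\le8/x$ needs attention. Recall that the chi-square test detects squared norm $v$ in dimension $D$ in time $C\sqrt D/v$.

Let $i\ge0$ be the least integer with $2^i\ge48^2/(x\varepsilon)$. If $i>m$, then $\varepsilon\le Cx^{-1-\ell}$. The test on the whole block takes time $Cx^h/\varepsilon$. This is at most $C\varepsilon^{-1-u}$ by the last inequality in (3.8).

Let $i\le m$. Take $f\in K_x$ with $\|f\|^2\ge\varepsilon$, and write it as a combination of atoms with coefficients $a$, where $\|a\|_1\le1$. We claim that its component in $E_0\oplus\dots\oplus E_i$ has squared norm at least $c\varepsilon x^{-b}/(m+1)$.

This is clear if that component carries half of $\|f\|^2$. Otherwise, apply the upper bound in (3.10) to the remaining components:

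$$\varepsilon/2\le2x^{-1}(2\|a\|+2\cdot2^{-i/2})^2.$$

So $\|a\|\ge\sqrt{x\varepsilon}/4-2^{-i/2}$. The lower bound in (3.10) for $E_i$ is then at least $\sqrt{x\varepsilon}/16$, which proves the claim.

The space $E_0\oplus\dots\oplus E_i$ has dimension at most $CL/(x\varepsilon)$. Thus

$$\varepsilon^{1+u}d(K_x,\varepsilon)\le C(\ln x)\,x^{b+h/2}(x\varepsilon)^{-1/2}\varepsilon^u,\qquad x^{-1-\ell}\le\varepsilon\le8/x,\ \ i\le m.$$

The right side is a power function of $\varepsilon$. By the first two inequalities in (3.8), it is bounded at both ends of the range.

*Step 5: estimation in a block.* Consider the symmetric convex hull of $M$ vectors $f_j$, of squared norm at most $\rho$, in dimension $D$. At time $n$, least squares satisfies

$$\|\hat f-f\|^2\le2n^{-1/2}\langle\xi,\hat f-f\rangle\le4n^{-1/2}\max_j|\langle\xi,f_j\rangle|.$$

Its risk is therefore at most $C(\rho\ln M/n)^{1/2}$. The projection estimate has risk $D/n$. So the estimation time vanishes for $\varepsilon\ge\rho$, and otherwise it is at most

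$$C\varepsilon^{-1}\min\{\rho\ln M/\varepsilon,\ D\}.$$

To bound this by a power $C\varepsilon^{-1-v}$ with $v>0$, it suffices to check the two points $\varepsilon=\rho$ and $\varepsilon=\rho\ln M/D$.

For $S_x$, the orders of $(\rho,\ln M,D)$ are $(x^{-1-b},x^{h-b},x^{h+\ell})$. With $v=s$, the two conditions follow from (3.9). For $K_x$, the orders are $(x^{-1},x^h,x^{2h})$. With $v=2u$, the conditions are $h\le2u$ and $h\le u(1+h)$, which follow from (3.8) and $\ell<h$. Hence

$$n(S_x,\varepsilon)\le C\varepsilon^{-1-s},\qquad n(K_x,\varepsilon)\le C\varepsilon^{-1-2u}.$$

*Step 6: the classes.* Choose $x_{i+1}\ge2x_i$ growing so fast that the blocks preceding the $i$th have total dimension at most $\ln x_i$. Place the blocks on disjoint sets of cosine coordinates.

Let $\Theta$ consist of the signals whose sine part belongs to $\mathscr F(\gamma,1)$, whose $i$th block belongs to $K_{x_i}$ for every $i$, and whose other coordinates vanish. Define $S$ in the same way from $\mathscr F(\alpha,1)$ and the $S_{x_i}$. These are bodies, and $S\subset\Theta$. The sine parts alone have the three rates stated in the theorem [Pinsker (1980); Ingster (1982)]. This gives the lower bounds for these rates.

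For the upper bounds, let $i$ be the last index with $x_i\le100/\varepsilon$. The later blocks have total squared norm less than $\varepsilon/4$. The earlier blocks have total dimension $O(\ln(1/\varepsilon))$. Treat the sine part, the earlier blocks and block $i$ separately, each at level $\varepsilon/4$, using Steps 4 and 5 for block $i$. For detection, repeat each of the three tests a bounded number of times to reduce its errors to $1/12$, and reject if any rejects. This proves the upper bounds.

Finally, (3.12) remains valid with $S$ and $\Theta$ in place of $S_{x_i}$ and $K_{x_i}$. Since $h>s\ge u$, the theorem follows with $\varepsilon=1/(160x_i)$ and any $0<\zeta<h-s$. □

REMARK. Consider a confidence ball at time $t=\delta x_i^{1+h}$ with coverage at least $0.9$ on $\Theta$. By (3.11), it contains both a small and a large atom with $P_0$-probability at least $0.7$. Its squared diameter is then at least $ct^{-1/(1+h)}$. This is polynomially larger than both the squared estimation rate $t^{-1/(1+s)}$ on $S$ and the squared testing rate $t^{-1/(1+u)}$ in $\Theta$.

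PROOF OF THEOREM 2.3. Put $\Delta=d(\Theta,\eta\varepsilon/16)+2/\varepsilon$ and $J_r=\lfloor4^{r-1}(\Delta\varepsilon)^2\rfloor$. Let $\Pi_r$ project on the frequencies below $2J_r$. Its rank is $4J_r-1$.

Let $V_r$ be the de la Vallée-Poussin operator whose multiplier equals 1 up to frequency $J_r$ and decreases linearly to 0 at $2J_r$. It is convolution with a kernel of $L_1$ norm at most 3. Since $\Theta$ is a shift-invariant body, $H_r=I-V_r$ maps $\Theta$ into $4\Theta$. By (2.1), conditions (2.4) hold.

Let $f\in\mathscr F(\alpha,Q)$ and $s=1/(2\alpha)<1$. Then $\|H_rf\|^2\le QJ_r^{-2\alpha}$. So (2.6) applies with the first $r$ for which $J_r\ge(100Q\Delta)^s$. For this $r$,

$$2^r\Delta\le\Delta+C\Delta^{s/2}/\varepsilon\le C\big[\Delta+\varepsilon^{-2/(2-s)}\big].$$

The second inequality follows by comparing $\Delta$ with $\varepsilon^{-2/(2-s)}$. Since $2/(2-s)<1+s$, the right side is at most $Cd(\Theta,\eta\varepsilon/16)+o(n^*(\alpha,Q,\varepsilon))$.

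For $\hat f_t$ take the estimate of Efromovich and Pinsker (1984). It does not depend on $\alpha$ or $Q$, and it attains Pinsker's bound on each $\mathscr F(\alpha,Q)$ with $\alpha>1/2$. Thus $n_f(\varepsilon)\le(1+o(1))n^*(\alpha,Q,\varepsilon)$ uniformly on the ball. Apply Proposition 2.1 with a sufficiently small $\eta'$ in place of $\eta$, and with $\varepsilon/(1+8\eta')$ in place of $\varepsilon$. This gives (2.2).

Suppose that $d(\Theta,\varepsilon)=o(\varepsilon^{-1-s})$. Letting $\eta\to0$ in (2.2) gives $N\le(1+o(1))n^*$. The opposite inequality is the lower bound of Efromovich and Pinsker (1989), which holds even when the risk is assigned only on $\mathscr F(\alpha,Q)$.

Conversely, suppose that $N=(1+o(1))n^*$ for all $Q\le Q_0$. Then (1.2) and (1.3) give

$$\limsup_{\varepsilon\to0}\varepsilon^{1+s}d(\Theta,25\varepsilon)\le8c_\alpha Q^s.$$

Letting $Q\to0$ completes the proof. □
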